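# Which Losses Leave the Schrödinger Fixed-Point Residual Free of Spurious Minima?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schrödinger bridge between two distributions is determined by one transformed potential $g^\star$, a fixed point of a nonlinear operator $\mathcal C$. Belomestny, Naumov, Puchkin and Suchkov estimate $g^\star$ by minimizing a loss between $g$ and $\mathcal C[g]$, and analyze this objective near its solution. We determine for which losses the solution can be reached by descent from every starting point. If either $g$ or $\mathcal C[g]$ is normalized, this holds for all finitely supported marginals exactly when the loss satisfies one differential inequality. Among symmetric losses, only functions of the ratio qualify. If both are normalized, no loss that is positive off the diagonal qualifies. On general convex hypothesis classes the loss must be one-sided, and we again give an exact condition. In particular, discarding half of the quadratic loss turns the estimator into a convex program. The full quadratic loss has exponentially high barriers even for Gaussian marginals and quadratic log-potentials.

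## 1 INTRODUCTION

The Schrödinger bridge problem asks for the process with marginals $\rho_0,\rho_T$ that is closest in relative entropy to Brownian motion. With $q_T$ the heat kernel on $\mathbb R^d$, put

$$
D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\rho_T(dz),\qquad 
\mathcal C[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\rho_0(dx).
$$

Each positive function $g$ defines a coupling

$$
\pi_g(dx,dy)=\frac{q_T(x,y)}{D_g(x)g(y)}\,\rho_0(dx)\rho_T(dy)
$$

with marginals $\rho_0$ and $\beta_g:=(\mathcal C[g]/g)\rho_T$. In particular,

$$
\int \frac{\mathcal C[g]}{g}\,d\rho_T=1. \tag{1}
$$

The coupling $\pi_g$ is the endpoint law of the bridge exactly when $g=\mathcal C[g]$.

Belomestny et al. [2026a,b] learn $g$ by minimizing an average of $\ell(g,\mathcal C[g])$ over a hypothesis class, with empirical measures in place of $\rho_0,\rho_T$. The loss $\ell$ is left open in the definition and is quadratic in the analysis of [2026b]. Since $\mathcal C[cg]=c\,\mathcal C[g]$, that analysis fixes the scale of both $g$ and $\mathcal C[g]$. Its guarantees concern a global minimizer lying near $g^\star$, whereas the estimator is computed by gradient descent.

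This raises the question studied here: *for which losses can one go downhill from every $g$ to $g^\star$?*

**Contributions** We characterize these losses in four settings. Conditions (S) and (V) are stated in Section 2.

| Hypothesis class | Normalization | Losses without traps |
|---|---|---|
| all positive functions | one of $g$, $\mathcal C[g]$ | two-sided losses iff (S) holds (Theorem 2.1) |
| all positive functions | both | no two-sided loss (Theorem 2.3) |
| every convex class | left to the class | iff (V) holds (Theorem 2.4) |
| every class with convex set of logarithms | left to the class | only $\ell\equiv0$ (Theorem 2.4) |

We also obtain a convex version of the estimator with a global error certificate (Corollary 2.5). For the quadratic loss, we exhibit exponentially high barriers in the Gaussian-to-Gaussian model and on generic samples at short horizons (Section 3).

**Related literature** On finite spaces $\mathcal C$ is the operator of Menon [1967]; see also Brualdi et al. [1966]. Its concavity is classical. The usual dual objectives of entropic transport are convex in the log-potentials [Genevay et al., 2016, Cohen et al., 2017], but they are not fixed-point residuals.

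Carlier and Laborde [2020] prove that the map from potentials to marginals is smoothly invertible. This already excludes spurious stationary points for losses such as the relative entropy between $\beta_g$ and $\rho_T$, which is a special case of Theorem 2.1(a). We know of no earlier necessary conditions, nor of global landscape results for losses that depend on scale.

Our notion of a trap follows the spurious valleys of Venturi et al. [2019]. Rescaling a whole set of overloaded columns at once, as our descent direction does, is the basic step of Linial et al. [2000]. The one-sided loss has relatives in dynamic programming. There, one side of Bellman's equation defines a convex set [de Farias and Van Roy, 2003], while the full residual is a difference of convex functions [Piot et al., 2014].

## 2 MAIN RESULTS

Throughout this section $T>0$ is arbitrary and $\rho_0,\rho_T$ are compactly supported probability measures, for example empirical ones. Functions $g$ are defined $\rho_T$-almost everywhere and have bounded logarithm, and paths are continuous in $\|\log g\|_\infty$. In this setting $\mathcal C$ has a fixed point, unique up to a positive factor [Carlier and Laborde, 2020].

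We call $g$ *normalized* if $\int g^{-1}d\rho_T=1$. Let $g^\star$ be the normalized fixed point and let $\mathcal T[g]$ be the normalized multiple of $\mathcal C[g]$. This is the normalization of Belomestny et al. [2026b] when their ball $B_R$ contains the support of $\rho_T$. The risk is

$$
\mathcal R(g)=\int\ell\big(g,\mathcal S[g]\big)\,d\rho_T ,
$$

in one of three formulations, according to whether the input or the output is normalized.

- **(I)** $\mathcal S=\mathcal C$, and $g$ is normalized.
- **(O)** $\mathcal S=\mathcal T$, and $g$ is unrestricted.
- **(IO)** $\mathcal S=\mathcal T$, and $g$ is normalized.

Formulation (IO) is the one analyzed in [2026b]. By (1), in each case $g=\mathcal S[g]$ holds only for $g=g^\star$.

For a class $\mathcal G$, define the barrier

$$
\operatorname{Bar}(g)=\inf_{(g_u)}\ \sup_{0\le u\le1}\mathcal R(g_u),
$$

where the infimum runs over paths in $\mathcal G$ from $g$ to a fixed point of $\mathcal C$. We call $g$ **trapped** if $\operatorname{Bar}(g)>\mathcal R(g)$. Unless specified otherwise, $\mathcal G$ consists of all functions allowed by the formulation. A trapped point stays trapped in every smaller class containing it.

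We use two assumptions on the loss.

**(L0)** $\ell\in C^1((0,\infty)^2)$, $\ell\ge0$, and $\ell(a,a)=0$. Consequently $\nabla\ell(a,a)=0$.

**(L1)** (*Two-sided loss*) For $a\ne b$, $\ (a-b)\,\partial_a\ell>0>(a-b)\,\partial_b\ell$.

The decisive condition describes how the loss responds to a common rescaling of its arguments.

**(S)** $(a-b)\,(a\,\partial_a\ell+b\,\partial_b\ell)\ge0$ for all $a,b>0$.

**Theorem 2.1.** *Assume (L0), (L1), and consider (I) or (O).*

*(a) If (S) holds, then $g^\star$ is the only stationary point of $\mathcal R$. If moreover $\rho_T$ has finite support, then no point is trapped. In fact, every $g$ is joined to $g^\star$ by a path, independent of $\ell$, along which $\ell(g(y),\mathcal S[g](y))$ is nonincreasing at every support point $y$.*

*(b) If (S) fails, there are two-point marginals on $\mathbb R$ for which some point is trapped.*

For a symmetric loss, $a\partial_a\ell+b\partial_b\ell$ is symmetric, so (S) forces it to vanish. Hence **a symmetric loss satisfies (S) if and only if it depends only on $a/b$**. By Euler's identity, a homogeneous two-sided loss satisfies (S) only if its degree is zero.

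Thus $(\log a-\log b)^2$ and the Itakura–Saito divergence qualify. The quadratic, Hellinger and generalized Kullback–Leibler losses between $g$ and $\mathcal S[g]$ do not. There are also scale-dependent losses satisfying (S), such as $(a-b)_+^2+(1/a-1/b)_+^2$.

**Corollary 2.2.** *In Theorem 2.1(a), let $\rho_T$ have finite support, and suppose that for each $b$ we have $\ell(a,b)\to\infty$ as $a\to0$ and as $a\to\infty$. Then every gradient flow trajectory of $\mathcal R$ in the variable $\log g$ converges to $g^\star$.*

Normalizing twice destroys this conclusion for every two-sided loss.

**Theorem 2.3.** *Assume (L0) and $\ell(2,3)>0$, and consider (IO). For every $\delta>0$ there are two-point marginals on $\mathbb R$ for which the constant function satisfies*

$$
\mathcal R(1)\le\delta,\qquad \operatorname{Bar}(1)\ge\ell(2,3)-\delta .
$$

The main purpose of the residual formulation is to allow structured classes. We therefore consider $\mathcal S=\mathcal C$ on a class $\mathcal G$ containing a fixed point, with any normalization included in the definition of $\mathcal G$. The relevant condition is now the following.

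**(V)** $\ell(a,b)=0$ for $a\le b$, and $\ a\,\partial_a\ell+b\,\partial_b\ell\ \ge\ 0\ \ge\ \partial_a\ell+\partial_b\ell\ $ for $a>b$.

**Theorem 2.4.** *Assume (L0) and let $\mathcal S=\mathcal C$.*

*(a) If (V) holds, then $\mathcal R$ is nonincreasing along the segment from any $g$ to any fixed point. Hence no convex class containing a fixed point has a trapped point.*

*(b) If (V) fails, there are marginals on $\mathbb R^3$, with at most three atoms each, and a segment $\mathcal G$ that contains both a fixed point and a trapped point.*

*(c) If $\ell\not\equiv0$, the conclusion of (b) holds with a segment in the variable $\log g$.*

Both $(a-b)_+^2$ and $(\log a-\log b)_+^2$ satisfy (V). A one-sided loss still identifies the solution, because by (1) the inequality $g\le\mathcal C[g]$ forces equality. This can be made quantitative.

**Corollary 2.5.** *For every convex class $\mathcal G$, the problem*

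$$
\text{minimize}\quad \mathcal R_+(g)=\int\big(g-\mathcal C[g]\big)_+^2\,d\rho_T
\quad\text{over } g\in\mathcal G \text{ with } \int g^{-1}d\rho_T\le1
$$

*is convex. Every feasible $g$ satisfies*

$$
\operatorname{TV}(\beta_g,\rho_T)\le\mathcal R_+(g)^{1/3}.
$$

*If $\mathcal G$ is a cone, the optimal value is unchanged when $g$ is required to be normalized.*

For example, Hermite expansions with bounded coefficients and a pointwise lower bound form a convex class. The corollary does not require $g^\star\in\mathcal G$.

### 2.1 SKETCH OF THE PROOF

In logarithmic coordinates the derivative of $\mathcal C$ is a Markov kernel. Suppose we raise $g$ by a common factor where $g<\mathcal S[g]$ and lower it by a common factor elsewhere. Then every ratio $\mathcal S[g]/g$ different from one moves toward one. The two factors can be balanced to respect one normalization, and (S) says that the accompanying change of scale does no harm.

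For the converse we use two distant atoms. Over a long range of $g$, the ratios $\mathcal C[g]/g$ are then almost constant, and the risk changes only through the scale dependence of the loss.

On convex classes, concavity makes $\mathcal C[g]$ bulge above its chords. A loss that penalizes $\mathcal C[g]>g$ sees this bulge as a barrier. Complete proofs are in Appendix A.

## 3 EXAMPLES

The counterexamples above are built for a given loss. For the quadratic loss, traps also occur in standard problems. Both results of this section are proved in Appendix B.

**Gaussian-to-Gaussian bridges** One benchmark of Belomestny et al. [2026b] uses isotropic Gaussian marginals and the class

$$
\mathcal Q=\Big\{\exp\big(c+\theta^\top y+\tfrac12y^\top Ky\big):\ c\in\mathbb R,\ \theta\in\mathbb R^d,\ K=K^\top\Big\}.
$$

Here paths are continuous in the parameters, and $\mathcal R=+\infty$ wherever an integral diverges.

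**Theorem 3.1.** *Let $\rho_0=\mathcal N(m,\sigma_0^2I)$ and $\rho_T=\mathcal N(0,\sigma_T^2I)$ with $|\sigma_0^2-\sigma_T^2|<T$. Then $\mathcal Q$ contains a unique normalized fixed point $g^\star$.*

*(a) Let $\ell(a,b)=(a-b)^2$. There are $c_0,m_0>0$, depending only on $\sigma_0,\sigma_T,T,d$, such that in each of (I), (O), (IO), restricted to $\mathcal Q$,*

$$
\operatorname{Bar}(1)\ \ge\ e^{c_0\|m\|^2}\,\mathcal R(1)\qquad\text{whenever }\|m\|\ge m_0 .
$$

*(b) Let $\ell(a,b)=(\log a-\log b)^2$ and consider (O). For every $m$, the only stationary point in $\mathcal Q$ with finite risk is $g^\star$.*

Part (a) needs neither multimodality nor a short horizon. It is a statement about large mean shifts, and we make no claim about the particular shift used in the cited experiments.

**Generic samples** Let $\rho_0,\rho_T$ be the empirical measures of $X_1,\dots,X_N$ and of distinct points $Y_1,\dots,Y_M$. Suppose each $X_i$ has a unique nearest $Y_j$, and let $N_j$ count the $X_i$ nearest to $Y_j$. Let $\Delta>0$ be the minimum over $i$ of the gap between the two smallest values of $j\mapsto\frac12\|X_i-Y_j\|^2$.

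**Proposition 3.2.** *Suppose the $N_j$ are not all equal. For the quadratic loss in (I) and all sufficiently small $T$,*

$$
\mathcal R(1)\le M,\qquad \operatorname{Bar}(1)\ge\frac{e^{2\Delta/T}}{16M^7N^4},
$$

*and $\mathcal R$ has a local minimizer different from $g^\star$.*

## 4 CONCLUSION

Objectives with the same zero can have very different landscapes. The results suggest a ratio loss with a single normalization when $g$ is unrestricted, and a one-sided loss when $g$ ranges over a linear sieve. Several questions remain.

- Absence of traps gives no rate of convergence, since weakly coupled clusters produce long plateaus.
- For $\rho_T$ with infinite support, Theorem 2.1 excludes spurious stationary points but does not construct a descending path.
- No nonzero loss works for all log-linear classes, yet Theorem 3.1(b) shows that a particular class can behave well. It is open which neural parametrizations do.

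## A PROOF OF MAIN RESULTS

### A.1 PROOF OF THEOREM 2.1(a) AND COROLLARY 2.2

Let $\Lambda$ be the ratio of the largest to the smallest value of $q_T$ on the product of the supports. If $g$ is normalized, $D_g$ lies between these two values. For any $g$, the function $\mathcal T[g]$ has harmonic mean one and its values differ by a factor of at most $\Lambda$. Hence, in all three formulations,

$$
\Lambda^{-1}\le\mathcal S[g]\le\Lambda. \tag{2}
$$

**First variation.** Perturb $g$ to $ge^{u\xi}$ with $\xi$ bounded, and let a dot denote the derivative at $u=0$. All functions involved range over compact subsets of $(0,\infty)$, so we may differentiate under the integrals. We obtain $(\log\mathcal C[g])^{\boldsymbol\cdot}=P\xi$, where

$$
P(y,dz)=\left(\int\frac{q_T(x,y)\,q_T(x,z)}{\mathcal C[g](y)\,D_g(x)^2\,g(z)}\,\rho_0(dx)\right)\rho_T(dz).
$$

This is a Markov kernel with a strictly positive density with respect to $\rho_T$. Define a probability measure $\mu$ by

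$$
\mu(\xi)=\int\frac{\xi}{g}\,d\rho_T\ \text{ in (I)},\qquad 
\mu(\xi)=\int\frac{P\xi}{\mathcal T[g]}\,d\rho_T\ \text{ in (O)}.
$$

In (I), the tangent directions are those with $\mu(\xi)=0$. In (O), all directions are allowed and $(\log\mathcal T[g])^{\boldsymbol\cdot}=P\xi-\mu(\xi)$. In both cases the ratio $r=\mathcal S[g]/g$ satisfies

$$
(\log r)^{\boldsymbol\cdot}=-\mathsf L\xi,\qquad \mathsf L\xi:=\xi-P\xi+\mu(\xi).
$$

With $(a,b)=(g(y),\mathcal S[g](y))$, the chain rule gives

$$
\dot\ell=(a\,\partial_a\ell+b\,\partial_b\ell)\,\xi-b\,\partial_b\ell\cdot\mathsf L\xi. \tag{3}
$$

Let $A_+=\{r>1\}$, $A_-=\{r<1\}$ and $A_0=\{r=1\}$. Suppose that

$$
\xi\ge0,\ \ \mathsf L\xi>0\ \text{ on }A_+,\qquad \xi\le0,\ \ \mathsf L\xi<0\ \text{ on }A_-. \tag{4}
$$

Then (3), (S) and (L1) give $\dot\ell<0$ on $A_+\cup A_-$. Also $\dot\ell=0$ on $A_0$, by (L0).

**Stationary points.** Let $g\ne g^\star$, so that $\rho_T(A_0)<1$. Choose $\xi$ as follows.

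- If $0<\rho_T(A_+)<1$, take $\xi=1_{A_+}-\mu(A_+)$.
- Otherwise, if $0<\rho_T(A_-)<1$, take $\xi=\mu(A_-)-1_{A_-}$.
- Otherwise $A_+$ or $A_-$ has full measure, which by (1) can occur only in (O). Take $\xi=1$ or $\xi=-1$, respectively.

Each direction is allowed, and satisfies (4) almost everywhere by positivity of $P$. Thus $\dot{\mathcal R}<0$.

**The descending path.** Let $\rho_T$ have finite support. We construct a direction satisfying (4) and also $\mathsf L\xi=0$ on $A_0$.

If $A_+$ and $A_-$ are both nonempty, let $h(y)$ be the probability that the chain $P$ started at $y$ visits $A_+$ before $A_-$. Take $\xi=h-\mu(h)$. Then $\mathsf L\xi=h-Ph$ is positive on $A_+$, negative on $A_-$ and zero on $A_0$. The required signs of $\xi$ follow from $0\le\mu(h)\le1$.

If $A_-=\varnothing\ne A_+$, we are in (O). Let $\tau$ be the mean hitting time of $A_+$, so that $\tau=0$ on $A_+$ and $\tau=1+P\tau$ on $A_0$. Take $\xi=1+\mu(\tau)-\tau$. Then $\mathsf L\xi=1-\tau+P\tau$ vanishes on $A_0$, and both $\xi$ and $\mathsf L\xi$ are at least one on $A_+$. If $A_+=\varnothing\neq A_-$, use the hitting time of $A_-$ and reverse the sign.

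For a fixed partition $(A_+,A_0,A_-)$, the direction $\xi$ depends smoothly on $g$. Follow the equation $\frac{d}{du}\log g=\xi(g)$ until a new coordinate of $r$ reaches one. Along the way $r=1$ on $A_0$, while $|\log r|$ and the loss decrease at every other point.

By (2), $g=\mathcal S[g]/r$ stays in a compact set. On this set $|\mathsf L\xi|$ is bounded away from zero outside $A_0$, so the phase ends in finite time. Each phase enlarges $A_0$. After finitely many phases $r\equiv1$, that is, $g=g^\star$. The construction does not involve $\ell$. ∎

**Proof of Corollary 2.2.** By (2) and (L1), the loss at $y$ is at least $\ell(g(y),\Lambda)$ if $g(y)>\Lambda$, and at least $\ell(g(y),\Lambda^{-1})$ if $g(y)<\Lambda^{-1}$. Hence the sublevel sets of $\mathcal R$ are compact. Along a gradient trajectory, taken on the constraint surface in (I), the squared gradient is integrable in time. Some limit point is therefore stationary and equals $g^\star$. It follows that $\mathcal R$ decreases to zero, so every limit point equals $g^\star$. ∎

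### A.2 PROOF OF THEOREMS 2.1(b) AND 2.3

For $\kappa\ne1$ and small $\varepsilon>0$, let

$$
\rho_T=(1-\varepsilon)\delta_0+\varepsilon\delta_z,\qquad 
\rho_0=(1-\kappa\varepsilon)\delta_0+\kappa\varepsilon\,\delta_z .
$$

Write $g=(g_1,g_2)$, $x=g_2/g_1$ and $\eta=e^{-z^2/(2T)}$. Direct computation gives

$$
\frac{\mathcal C[g]_2}{g_2}=\frac{\eta(1-\kappa\varepsilon)}{(1-\varepsilon)x+\eta\varepsilon}+\frac{\kappa\varepsilon}{\eta(1-\varepsilon)x+\varepsilon}.
$$

This expression is decreasing in $x$, equals one at $x^\star=g_2^\star/g_1^\star$, and tends to $\kappa$ for fixed $x$ as $z\to\infty$. Therefore

$$
x^\star\to\infty\ \text{ if }\kappa>1,\qquad x^\star\to0\ \text{ if }\kappa<1. \tag{5}
$$

The normalized vector with ratio $x$ is $G(x)=(1-\varepsilon+\varepsilon/x)\,(1,x)$. Put $\kappa_1=(1-\kappa\varepsilon)/(1-\varepsilon)$. By (1), as $z\to\infty$,

$$
\mathcal C[g]\to(\kappa_1g_1,\kappa g_2),\qquad \mathcal T[g]\to G(\kappa x/\kappa_1). \tag{6}
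$$

All limits below are taken first as $z\to\infty$ and then as $\varepsilon\to0$.

For fixed $x$ we have $G(x)=(1,x)+O(\varepsilon)$. After the first limit, $\mathcal S[G(x)]=(1,\kappa x)+O(\varepsilon)$. Since $\nabla\ell(1,1)=0$, the first atom contributes $o(\varepsilon)$ to the risk. So in all formulations

$$
\varepsilon^{-1}\mathcal R(G(x))\to f(x):=\ell(x,\kappa x). \tag{7}
$$

**Theorem 2.1(b).** Suppose (S) fails at $(x_0,\kappa x_0)$. Then $(\kappa-1)f'(x_0)>0$, so there is $x_1$ with $(\kappa-1)(x_1-x_0)>0$ and $f(x_1)>f(x_0)$. By (5), for large $z$ every path from $G(x_0)$ to a fixed point meets the ray $\{g_2/g_1=x_1\}$.

In (I) this ray contains only $G(x_1)$, and (7) shows that $G(x_0)$ is trapped.

In (O), the output $t=\mathcal T[g]$ is constant on the ray and tends to $(1,\kappa x_1)$. Fix $\delta\in(0,1)$ so small that

$$
\min_{|c-1|\le\delta}\ell(cx_1,\kappa x_1)>f(x_0).
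$$

On the part of the ray with $|g_1-1|\le\delta$, the second atom alone makes $\liminf\varepsilon^{-1}\inf\mathcal R$ larger than $f(x_0)$. On the remaining part, (L1) gives $\ell(g_1,t_1)\ge\min_\pm\ell(1\pm\delta,t_1)$ once $|t_1-1|<\delta$. This bound has a positive limit, so $\varepsilon^{-1}\mathcal R\to\infty$ uniformly there. Again $G(x_0)$ is trapped. ∎

**Theorem 2.3.** Take $\kappa=1/2$. Since $G(1)$ is the constant function, (7) gives $\mathcal R(1)\to0$. By (5), for large $z$ every normalized path from $1$ to $g^\star$ passes through $G(\varepsilon)$. Its first coordinate is $2-\varepsilon$. By (6), the first coordinate of $\mathcal T[G(\varepsilon)]$ tends to $1-\varepsilon+2\kappa_1$, and then to $3$. Hence $\liminf\operatorname{Bar}(1)\ge\ell(2,3)$. ∎

### A.3 PROOF OF THEOREM 2.4 AND COROLLARY 2.5

Let $\varrho_x=q_T(x,\cdot)\rho_T$. By the Cauchy–Schwarz inequality,

$$
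\frac1{D_g(x)}=\min\Big\{\int f^2g\,d\varrho_x:\ \int f\,d\varrho_x=1\Big\}.
$$

A minimum of linear functionals is concave. Hence $g\mapsto\mathcal C[g](y)$ is concave for every $y$.

**Part (a).** For $a>b$, condition (V) gives $b\,\partial_b\ell\ge-a\,\partial_a\ell\ge a\,\partial_b\ell$. Thus $\ell$ is nonincreasing in $b$ everywhere. Moreover, for every $c>0$,

$$
(c-a)\,\partial_a\ell+(c-b)\,\partial_b\ell\le0. \tag{8}
$$

So $\ell$ is nonincreasing along any segment that ends on the diagonal.

Let $g^\circ$ be a fixed point and $g_u=(1-u)g+ug^\circ$. Concavity and these two properties give, pointwise,

$$
\ell(g_u,\mathcal C[g_u])\le\ell\big((1-u)g+ug^\circ,\ (1-u)\mathcal C[g]+ug^\circ\big)\le\ell(g,\mathcal C[g]).
$$

Applying this from each point of the segment proves monotonicity.

**A family of test problems.** Let $(\pi_{ij})$ be a positive matrix with three columns, total mass one and column sums $\omega_j$. Let $\rho_T$ put mass $\omega_j$ at the basis vector $e_j\in\mathbb R^3$. Let $\rho_0$ put mass $\sum_j\pi_{ij}$ at $x_i=(T\log(\pi_{ij}/\omega_j))_{j\le3}$. Then $q_T(x_i,e_j)=c_i\pi_{ij}/\omega_j$ for some $c_i>0$, and

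$$
\mathcal C[g]_j=\frac1{\omega_j}\sum_i\pi_{ij}\,\frac{\sum_k\pi_{ik}}{\sum_k\pi_{ik}/g_k}. \tag{9}
$$

The fixed points are the constants.

**Part (b).** Suppose that in these problems, with at most three rows, no segment ending at a constant has a trapped point. Then

$$
\mathcal R\big((1-u)g+uc\big)\le\mathcal R(g)\qquad\text{for all } g,\ c>0,\ u\in[0,1]. \tag{10}
$$

By continuity of (9), this extends to nonnegative matrices with no zero row or column. For $p,\delta,\vartheta\in(0,1)$, apply it to

$$
\pi=\begin{pmatrix}(1-\delta)/2&0&0\\0&(1-\delta)/2&0\\ \delta(1-\vartheta)p&\delta(1-\vartheta)(1-p)&\delta\vartheta\end{pmatrix}.
$$

For $j=1,2$ we have $\mathcal C[g]_j=g_j+O(\delta)$, so these atoms contribute $o(\delta)$ to the risk. Divide by $\delta\vartheta$, then let $\delta\to0$ and afterwards $\vartheta\to0$. It follows that (10) holds with $\mathcal R$ replaced by

$$
\mathcal R_H(g)=\ell\big(g_3,H(g)\big),\qquad H(g)=\Big(\frac p{g_1}+\frac{1-p}{g_2}\Big)^{-1}.
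$$

Take $g=(b,b,a)$ and differentiate at $u=0$. This gives (8) for all $c>0$. Letting $c\to0$ and $c\to\infty$ yields the two inequalities in (V).

Next fix $a<b$, take $g_3=c=a$, and move $(g_1,g_2)$ along the curve $H(g)=a$ from $(a,a)$ toward $(pa,\infty)$. Then $\mathcal R_H(g)=0$, so $\mathcal R_H$ also vanishes at the midpoint $(g+a)/2$. The third coordinate of this midpoint is $a$. Its value of $H$ moves continuously from $a$ toward $a(1+1/p)/2$, and so passes through $b$ when $p$ is small. Hence $\ell(a,b)=0$, and (V) holds.

**Part (c).** Suppose instead that no logarithmic segment has a trapped point. Then (10) holds with $g^{1-u}c^u$ in place of $(1-u)g+uc$. On the same curve, $H(\sqrt{ag})$ moves from $a$ toward $a/\sqrt p$. Hence $\ell(a,b)=0$ for all $b>a$.

Now use the matrix with the two rows

$$
\big((1-\delta)/2,\ 0,\ p\delta\big),\qquad \big(0,\ (1-\delta)/2,\ (1-p)\delta\big).
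$$

As $\delta\to0$, $\delta^{-1}\mathcal R(g)\to\ell(g_3,J(g))$, where $J(g)=pg_1+(1-p)g_2$. Take $g_3=c=a$ and move $(g_1,g_2)$ along $J(g)=a$ from $(a,a)$ toward $(a/p,0)$. Then $J(\sqrt{ag})$ moves from $a$ toward $a\sqrt p$. Hence $\ell(a,b)=0$ for all $b<a$ as well, and $\ell\equiv0$. ∎

**Proof of Corollary 2.5.** The map $g\mapsto g-\mathcal C[g]$ is pointwise convex, and $t\mapsto t_+^2$ is convex and nondecreasing. So $\mathcal R_+$ is convex, as is the constraint.

Put $e=(1-\mathcal C[g]/g)_+\in[0,1]$. By (1) and Hölder's inequality,

$$
\operatorname{TV}(\beta_g,\rho_T)=\int e\,d\rho_T\le\int (g^2e^2)^{1/3}g^{-2/3}\,d\rho_T\le\mathcal R_+(g)^{1/3}\Big(\int g^{-1}d\rho_T\Big)^{2/3}.
$$

Finally, if $n=\int g^{-1}d\rho_T\le1$, then $ng$ is normalized and $\mathcal R_+(ng)=n^2\mathcal R_+(g)\le \mathcal R_+(g)$. ∎

## B PROOFS FOR THE EXAMPLES

### B.1 PROOF OF THEOREM 3.1

Rescale space so that $T=1$, and put $p_0=\sigma_0^{-2}$ and $p=\sigma_T^{-2}$. Norms of functions are taken in $L^2(\rho_T)$. All implicit constants are independent of $m$.

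**The operator on $\mathcal Q$.** That Sinkhorn updates preserve quadratic log-potentials is well known [Janati et al., 2020]. The integral $D_g$ is finite exactly when $S=(1+p)I+K\succ0$, and then

$$
D_g(x)\propto\exp\Big(-\tfrac12\|x\|^2+\tfrac12(x-\theta)^\top S^{-1}(x-\theta)\Big).
$$

A second Gaussian integration shows that $\mathcal C[g]$ has parameters

$$
K'=(p_0I+S^{-1})^{-1}-I=\phi(K),\qquad \theta'=m+\alpha(K)(\theta-m), \tag{11}
$$

where

$$
\alpha(\kappa)=\frac1{1+p_0(1+p+\kappa)}\in(0,1),\qquad \phi(\kappa)=(1+p+\kappa)\,\alpha(\kappa)-1 .
$$

These functions satisfy

$$
\phi(\kappa)-\phi(\tilde\kappa)=\alpha(\kappa)\alpha(\tilde\kappa)(\kappa-\tilde\kappa). \tag{12}
$$

The assumption $|\sigma_0^2-\sigma_T^2|<1$ is equivalent to $\phi(0)<0$ and $\phi(-p)>-p$. So $\phi$ has a unique fixed point $\kappa^\star$, and $\kappa^\star\in(-p,0)$. By (11) and (1), the fixed points of $\mathcal C$ in $\mathcal Q$ are the functions with $\theta=m$ and $K=\kappa^\star I$. They can be normalized because $\kappa^\star>-p$.

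If $g\in\mathcal Q$ is normalized and the spectrum of $K$ lies in a fixed compact subset of $(-p,p/2)$, Gaussian integration gives

$$
\log\|g\|^2=\theta^\top\lambda(K)\theta+O(1),\qquad 
\lambda(\kappa)=\frac1{p+\kappa}+\frac2{p-2\kappa}=\frac{3p}{(p+\kappa)(p-2\kappa)}. \tag{13}
$$

Write $\lambda^\star=\lambda(\kappa^\star)$ and $\alpha_0=\alpha(0)$.

**Risk at the constant function.** By (12), $0<\phi(0)-\kappa^\star\le\alpha_0p$. On $(-p,0]$ we have $(\log\lambda)'\le1/p$, so $\lambda(\phi(0))\le e^{\alpha_0}\lambda^\star$. The linear coefficient of $\mathcal T[1]$ is $(1-\alpha_0)m$, and $(1-\alpha_0)^2\le e^{-2\alpha_0}$. Also $\mathcal C[1]\le\mathcal T[1]$, by (1) and Jensen's inequality. Thus (13) gives, in all formulations,

$$
\mathcal R(1)\le1+\|\mathcal T[1]\|^2\lesssim\exp\big(e^{-\alpha_0}\lambda^\star\|m\|^2\big). \tag{14}
$$

**Risk on a surface enclosing the solution.** Fix $\delta>0$ such that $[\kappa^\star-\delta,\kappa^\star+\delta]\subset(-p,0)$ and $\lambda\ge e^{-\alpha_0/2}\lambda^\star$ on this interval. Let $\bar\alpha<1$ be the maximum of $\alpha$ there. If $\|m\|>\delta$, every path from $1$ to a fixed point contains a function $g$ with

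$$
\max\big(\|\theta-m\|,\ \|K-\kappa^\star I\|_{\rm op}\big)=\delta .
$$

By (11) and (12), the corresponding maximum for $t=\mathcal S[g]$ is at most $\bar\alpha\delta$. At least one of $g,t$ is normalized, so (13) gives

$$
\max(\|g\|^2,\|t\|^2)\gtrsim\exp\big(e^{-\alpha_0/2}\lambda^\star(\|m\|-\delta)^2\big). \tag{15}
$$

Let $\gamma=\langle g,t\rangle/(\|g\|\|t\|)$. Projecting either function onto the other shows that

$$
\mathcal R(g)=\|g-t\|^2\ge(1-\gamma^2)\max(\|g\|^2,\|t\|^2). \tag{16}
$$

The number $\gamma$ is the Hellinger affinity of the Gaussian laws proportional to $g^2\rho_T$ and $t^2\rho_T$. Their covariances $V=(pI-2K)^{-1}$ and $V'=(pI-2K')^{-1}$ commute and have spectra in a fixed compact subset of $(0,\infty)$. Their means differ by $v=2V\theta-2V'\theta'$. Hence

$$
-\log\gamma=\frac12\log\frac{\det\frac{V+V'}2}{\sqrt{\det V\det V'}}+\frac14v^\top(V+V')^{-1}v\ \gtrsim\ \|V-V'\|_{\rm op}^2+\|v\|^2 .
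$$

Since $2V(\theta-\theta')=v-2(V-V')\theta'$, we also have

$$
(1-\bar\alpha)\delta\le\|K-K'\|_{\rm op}+\|\theta-\theta'\|\lesssim(1+\|m\|)\big(\|V-V'\|_{\rm op}+\|v\|\big).
$$

Therefore $1-\gamma^2\gtrsim(1+\|m\|)^{-2}$. Combining this with (14)–(16),

$$
\log\frac{\operatorname{Bar}(1)}{\mathcal R(1)}\ge\big(e^{-\alpha_0/2}-e^{-\alpha_0}\big)\lambda^\star\|m\|^2-O(1+\|m\|),
$$

which proves (a).

**Part (b).** The risk is finite on the open set where $S\succ0$ and $\phi(K)\succ-pI$. There, $\log g-\log\mathcal T[g]$ is a quadratic polynomial with coefficients

$$
\big(K-\phi(K),\ \ (I-A)(\theta-m),\ \ c-c'(K,\theta)\big),
$$

where $A=\alpha(K)$ and $c'$ is smooth. The Jacobian of this triple with respect to $(K,\theta,c)$ is block triangular. Its diagonal blocks are $E\mapsto E-AEA$, $I-A$ and $1$, which are invertible because $0\prec A\prec I$. The risk is a positive definite quadratic form in the triple. At a stationary point the triple therefore vanishes, and $g=g^\star$. ∎

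### B.2 PROOF OF PROPOSITION 3.2

Let $Q_{ij}\propto q_T(X_i,Y_j)/g_j$ with $\sum_jQ_{ij}=1$. Then

$$
r_j:=\frac{\mathcal C[g]_j}{g_j}=\frac MN\sum_iQ_{ij},\qquad \mathcal R(g)=\frac1M\sum_jg_j^2(r_j-1)^2 .
$$

Since $r_j\ge0$ and $\sum_jr_j=M$, we get $\mathcal R(1)\le M$.

Put $\Psi(g)=\max_j(MN_j/N-r_j)$. As $T\to0$, $\Psi(1)\to0$. On the other hand $\Psi(g^\star)\ge1/N$, because $MN_j-N$ is a positive integer for some $j$. For small $T$, every path from $1$ to $g^\star$ therefore contains a point with

$$
r_j=\frac{MN_j}N-\frac1{2N}\qquad\text{for some }j .
$$

At this point $|r_j-1|\ge1/(2N)$, by integrality.

Moreover $N_j-\sum_iQ_{ij}=1/(2M)$. So some $X_i$ nearest to $Y_j$ has $Q_{ik}\ge1/(2M^2N)$ for some $k\ne j$. Normalization gives $g_k\ge1/M$, whence

$$
\frac1{2M^2N}\le\frac{Q_{ik}}{Q_{ij}}\le e^{-\Delta/T}\,\frac{g_j}{g_k}\le Me^{-\Delta/T}g_j .
$$

The $j$-th term of the risk is thus at least $e^{2\Delta/T}/(16M^7N^4)$.

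Finally, sublevel sets are compact, by (2) and the bound $g\ge1/M$. For small $T$, choose $c$ with $\mathcal R(1)<c<\operatorname{Bar}(1)$. The component of $\{\mathcal R<c\}$ containing $1$ is relatively open and path connected, so it excludes $g^\star$. The risk equals $c$ on its boundary. The minimum over its closure is therefore attained inside, and is a local minimum different from $g^\star$. ∎
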